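# Near-Linear Time Group Testing at the Mutual-Information Rate for General Count Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—In many group testing models, the outcome of a test is a random function of the number of defective items in the pool. We give one non-adaptive scheme for such count channels, with any finite output alphabet and no monotonicity assumption. Suppose that $K$ of $n$ items are defective, where $K=\mathcal O(n^\beta)$ for a constant $\beta<1$ and $K=(\log n)^{\omega(1)}$. Let $I_s$ be the mutual information between the count and the outcome for a pool of $s$ items. Assume that $s\le n/(\log n)^{\omega(1)}$ and $I_s\ge1/\mathrm{polylog}(n)$. For every fixed $\epsilon>0$, the scheme uses at most $(1+\epsilon)K\log(n/K)/I_s$ tests, decodes in time $K\,\mathrm{polylog}(n)$, and misclassifies $o(K)$ items with high probability. Recovery is exact if $I_s=\omega(\log\log n)$. The leading constant is optimal among all non-adaptive schemes whenever such an $s$ asymptotically maximizes $I_s$. This holds for stochastic threshold group testing with any thresholds $\ell<u\le K/(\log n)^{\omega(1)}$, and there recovery is also exact if $\ell\ge\log^{15}n$.**

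## I. Introduction

Group testing identifies $K$ defective items among $n$ by testing pools. A classical test reports whether its pool contains a defective. Other tests report whether the count reaches a threshold, answer at random between two thresholds, or return a quantized count. Each such model is a channel whose input is the number of defectives in the pool.

Information theory treats these models together. If one test carries at most $C$ nats, then about $K\log(n/K)/C$ non-adaptive tests are necessary. Efficient algorithms have mostly been designed one model at a time, and the sub-linear time ones usually lose a constant or logarithmic factor in the number of tests. We ask whether a single construction can attain the information bound and decode in time nearly linear in $K$.

### A. Our Contributions

We work in the regime $(\log n)^{\omega(1)}\le K=\mathcal O(n^\beta)$. Take any count channel and any pool size $s\le n/(\log n)^{\omega(1)}$ at which a test carries $I_s\ge1/\mathrm{polylog}(n)$ nats. Theorem 1 shows that $(1+\epsilon)K\log(n/K)/I_s$ tests and $K\,\mathrm{polylog}(n)$ decoding time suffice to misclassify at most $K/\log n$ items, with high probability. The channel may depend arbitrarily on $n$, but it and $K$ must be known. The theorem also gives conditions for exact recovery at the same cost.

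We deduce the optimal leading constant, with near-linear decoding time, in three settings:

- almost exact recovery for every channel that saturates at a count $u\le K/(\log n)^{\omega(1)}$ and has $C\ge1/\mathrm{polylog}(n)$;
- stochastic threshold testing with such a $u$ and any gap, with exact recovery if $\ell\ge\log^{15}n$;
- exact recovery from counts rounded down to multiples of $K^\gamma$, for fixed $0\le\gamma<1/2$.

The algorithm splits the count into layers of geometrically decreasing size and cancels them one after another. Making this work for a general channel requires three further steps. Layers that carry no information must be learned separately. Decoding errors must not hide the information in smaller layers. Finally, tests with many defectives must be processed without reading a dense matrix.

### B. Related Work

See [1] for a survey. Damaschke [2] introduced threshold testing. Chan et al. [3] introduced the stochastic gap and used $\mathcal O(\sqrt\ell K\log n)$ non-adaptive tests. Our starting point is the algorithm of Reisizadeh, Abdalla and Pedarsani [4]. It uses $\Theta(\sqrt uK\log^3n)$ tests, $\mathcal O(u^{3/2}K\log^4n)$ time, and a look-up matrix with $\binom nu$ columns.

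Mutual-information bounds for general channels go back to Malyutov [5]; see also [6]. The decoders in those works use exhaustive search. Cheng, Jaggi and Zhou [7] treat monotone binary channels. Their bounds match up to constant factors for threshold tests and several other classes, and their decoder examines every item.

Spatial coupling attains sharp constants in polynomial time for classical and noisy testing [8], [9]. For a fixed threshold without a gap, it attains the limit of constant-column designs [10], [11]. Selectable thresholds are studied in [12], and quantitative tests have an order-optimal polynomial-time scheme [13]. Sub-linear time schemes for classical and noisy tests include [14]–[16]. To our knowledge, no earlier polynomial-time scheme attains the rate $I_s$ for general count channels.

We use several known ideas. Layering with successive cancellation comes from rate splitting [17] and sparse superposition codes [18]. Scoring items one at a time is separate decoding [19]. Buckets with coded signatures follow [14], [15] and Forney's concatenation [20]. Reference pools appear in [3], circulant measurements in [21], and recursive exclusion of dependencies in [22]. Lemma 1 is a form of the relation between information and estimation for Poisson processes [23].

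### C. Notation

Logarithms are natural and $L=\log n$. A quantity is *negligible* if it is $L^{-\omega(1)}$. Implied constants, including the exponent in $L^{\mathcal O(1)}$, may depend on the fixed parameters $\beta,\epsilon,A,a$ introduced below. We write $\mathrm{KL}$ for relative entropy, $d_{TV}$ for total variation distance, and $\triangle$ for symmetric difference.

## II. Problem Statement

The defective set $D$ is a uniformly random $K$-subset of $[n]$. The number $K$ is known, $K=\mathcal O(n^\beta)$ for a constant $\beta<1$, and $1/K$ is negligible.

A *count channel* is a known family of distributions $W(\cdot|N)$, $0\le N\le K$, on a finite set $\mathcal Y$. Both $W$ and $\mathcal Y$ may depend on $n$. A pool with $N$ defectives returns a fresh sample $Y\sim W(\cdot|N)$. We set $W(\cdot|N)=W(\cdot|K)$ for $N>K$. The stochastic threshold channel is

$$W(1|N)=\begin{cases}0,&N\le\ell,\\ 1/2,&\ell<N<u,\\ 1,&N\ge u.\end{cases}\tag{1}$$

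Let $I_s=I(N;Y)$ for a pool of $s$ items, and let $C=\max_sI_s$.

All $t$ pools are chosen in advance, possibly at random, and the decoder returns a set $\hat D$. Recovery is *almost exact* if $|\hat D\triangle D|=o(K)$ with probability $1-o(1)$. It is *exact* if $\hat D=D$ with probability $1-o(1)$. Decoding time counts arithmetic operations and table look-ups. As in [4], the design and the tables are prepared off-line. Ours occupy $KL^{\mathcal O(1)}+\mathcal O(|\mathcal Y|KL)$ words.

## III. Main Results

This section builds the scheme and analyzes it in Theorem 1. Fix $A>0$ and $0<\epsilon<1/20$. Let $s/n$ be negligible and $I_s\ge L^{-A}$, and put $\lambda=sK/n$.

Let $I$ be the mutual information of $W$ with a $\mathrm{Poi}(\lambda)$ input. The hypergeometric count is within total variation $\eta=\mathcal O((s+K)/n)$ of this input [24, Ch. 6]. The channel has at most $K+1$ distinct inputs, so $|I-I_s|=\mathcal O(\eta\log(K/\eta))$, which is negligible.

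We first decompose $I$ by scale. For $0<\rho\le\lambda$, write $N=c+R$, where the *offset* $c\sim\mathrm{Poi}(\lambda-\rho)$ and the *remainder* $R\sim\mathrm{Poi}(\rho)$ are independent. Define

$$V_c(y)=\mathbb E_RW(y|c+R),\qquad M(y,c)=\frac{V_{c+1}(y)}{V_c(y)},\qquad i(\rho)=\mathbb E_c\,\mathrm{KL}(V_{c+1}\|V_c),$$

with $0/0=1$. Thus $i(\rho)$ measures the visibility of one extra defective when the offset is known.

**Lemma 1.** *The function $i$ is non-increasing, and $\int_0^\lambda i(\rho)\,d\rho=I$. For every $c$,*
$$\mathrm{KL}(V_{c+1}\|V_c)\le\min\{\rho^{-1},\rho^{-1/2}\}.$$

*Proof:* Increasing $\rho$ replaces $V_{c+1}$ and $V_c$ by mixtures with the same weights. Joint convexity of $\mathrm{KL}$ gives monotonicity.

The entropy $H(Y|c)$ equals $H(Y|N)$ at $\rho=0$ and $H(Y)$ at $\rho=\lambda$. Since $\partial_\rho V_c=V_{c+1}-V_c$, its derivative in $\rho$ is
$$\mathbb E_c\Big[H(V_c)-H(V_{c+1})-\sum_y\big(V_{c+1}(y)-V_c(y)\big)\log V_c(y)\Big]=i(\rho).$$

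Finally, $\Pr[R=r-1]=(r/\rho)\Pr[R=r]$ gives
$$M(Y,c)=\mathbb E[R/\rho\mid Y,c].\tag{2}$$
By Jensen's inequality, $\mathrm{KL}(V_{c+1}\|V_c)\le\log\mathbb E[M^2|c]\le\log(1+1/\rho)$, which implies the bound. ■

**Example 1.** For classical tests, $i(\rho)=-e^{\rho-\lambda}\log(1-e^{-\rho})$. At $\lambda=\log2$, decoding without cancellation corresponds to the rate $\lambda i(\lambda)=(\log2)^2$, whereas the integral is $\log2$. For $Y=N\bmod2$, the function $i$ decays exponentially, so almost all of a large count must be cancelled before a single item becomes visible.

### A. A Robust Score

Fix a constant $a\ge A+2$ and put
$$\Gamma=L^{2a},\qquad\delta=L^{-12a},\qquad\delta_1=\delta L^{-a-7}.$$
Call $\rho\le(1-\epsilon)\lambda$ *informative* if $\rho\,i(\rho)\ge L^{-a}$. Lemma 1 then gives $\rho\ge L^{-2a}$. In Sections III-A and III-B we fix an informative $\rho$ and write $i=i(\rho)$. Let

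$$\psi(y,c)=(1-\epsilon)(M-1)\,\mathbf 1\{|M-1|\le\Gamma/\sqrt\rho\}.$$

Then $1+\psi\ge\epsilon$ and $|\psi|\le\Gamma/\sqrt\rho$.

For any law $\pi$ of an integer pair $(c,R)$ with $c\ge0$ and $c+R\ge0$, let $\mathbb E_k$ denote expectation when $Y\sim W(\cdot|c+R+k)$. Define the *gain* and second moment
$$G(\pi)=\mathbb E_1\log(1+\psi)-\mathbb E_0\psi,\qquad G_2(\pi)=\mathbb E_1\log^2(1+\psi).$$

Let $\pi^\circ=\mathrm{Poi}(\lambda-\rho)\otimes\mathrm{Poi}(\rho)$ and $(\Delta\pi)(c,r)=\pi(c,r-1)-\pi(c,r)$. Two laws are *close* if
$$\|\pi-\pi'\|_1=\mathcal O(\sqrt\delta),\qquad\|\Delta(\pi-\pi')\|_1=\mathcal O(\sqrt{\delta/\rho}).$$
We use the same term for laws of $R$ alone. Note that $\|\Delta\mathrm{Poi}(\rho)\|_1=\mathbb E|R/\rho-1|\le\rho^{-1/2}$.

**Lemma 2.** *We have $G(\pi^\circ)\ge(1-\epsilon-o(1))i$ and $G_2(\pi^\circ)=\mathcal O(i\log L)$. Replacing any law by a close law changes $G$ and $G_2$ by $o(i)$.*

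*Proof:* Let $\phi(M)=M\log M-M+1$. Under $\pi^\circ$ we have $\mathbb E_0\phi(M)=i$, and $0\le\phi(M)\le(M-1)^2$. Concavity of the logarithm gives
$$G(\pi^\circ)=\mathbb E_0[M\log(1+\psi)-\psi]\ge(1-\epsilon)\,\mathbb E_0\big[\phi(M);\,|M-1|\le\Gamma/\sqrt\rho\big].$$
By (2), the omitted part of $\mathbb E_0\phi(M)$ is at most
$$\frac{\rho}{\Gamma^2}\,\mathbb E(R/\rho-1)^4=\frac{3+1/\rho}{\Gamma^2\rho}=o(i).$$

Where $\psi\ne0$, we have $M\le1+L^{3a}$ and $|\log(1+\psi)|\le|\log M|$. The bound on $G_2$ follows from the elementary estimate $M\log^2M=\mathcal O(\phi(M)\log(2+M))$.

For the last claim, write
$$G=(\mathbb E_1-\mathbb E_0)\log(1+\psi)-\mathbb E_0[\psi-\log(1+\psi)].$$
The first term integrates a function of size $\mathcal O(\Gamma/\sqrt\rho)$ against $\Delta\pi$. The second term, like $G_2$, integrates a function of size $\mathcal O(\Gamma^2/\rho)$ against $\pi$. Each therefore changes by $\mathcal O(\sqrt\delta\,\Gamma^2/\rho)=o(i)$. ■

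Our pools are unions of disjoint sets of items called *cells*. Cell $v$ contains $d_v$ defectives, and the decoder holds an integer estimate $e_v\ge0$ of this number. The cell enters a pool when an independent coin $x_v\sim\mathrm{Bern}(q_v)$ equals one, where $q_v\le\delta$. The actual offset and remainder are
$$c=\sum_ve_vx_v,\qquad R=\sum_v(d_v-e_v)x_v.$$
Let $\mathcal I$ be the set of cells with $(d_v,e_v)\notin\{(0,0),(1,0),(1,1)\}$. Consider the conditions

$$|\mathbb ER-\rho|\le\sqrt{\delta\rho},\qquad\sum_{v\in\mathcal I}q_v(d_v-e_v)^2\le\delta\rho,\tag{3}$$

$$|\mathbb Ec-(\lambda-\rho)|\le\sqrt{\delta\lambda},\qquad\sum_{v\in\mathcal I}q_ve_v^2\le\delta\lambda.\tag{4}$$

**Lemma 3.** *Under (3), the law of $R$ is close to $\mathrm{Poi}(\rho)$. Under (3) and (4), the law of $(c,R)$ is close to $\pi^\circ$.*

*Proof:* Let $U$ be a sum of independent Bernoulli variables with parameters at most $\delta$. We use three standard estimates [24], valid for $b,b'\ge0$ and integers $k\ge1$:

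- $d_{TV}(U,\mathrm{Poi}(\mathbb EU))\le\delta$;
- $d_{TV}(\mathrm{Poi}(b),\mathrm{Poi}(b'))\le|\sqrt b-\sqrt{b'}|$;
- $d_{TV}(\mathrm{Poi}(b)+k,\mathrm{Poi}(b+k))\le k/(b+k)$.

For the third, a variable $X\sim\mathrm{Poi}(b)+k$ satisfies $\mathbb E[(b+k)g(X+1)-Xg(X)]=k\,\mathbb E[g(X+1)-g(X)]$, and solutions $g$ of the Stein–Chen equation have increments at most $1/(b+k)$ in absolute value.

For $\mu>0$ and an integer $z$, these estimates give
$$d_{TV}(U+z,\mathrm{Poi}(\mu))\le\delta+\frac{2|z|}{\mu}+\frac{2|\mathbb EU+z-\mu|}{\sqrt\mu}.\tag{5}$$
Indeed, (5) is trivial if $|z|>\mu/2$. Otherwise, compare $U$ with $\mathrm{Poi}(\mu-z)$.

Write $(c,R)=(U_1+Z_1,U_2+Z_2)$. Here $U_1$ comes from cells of type $(1,1)$, $U_2$ from cells of type $(1,0)$, and $(Z_1,Z_2)$ from $\mathcal I$. These three parts are independent. By (3), $\mathbb E|Z_2|$ and $\mathrm{Var}\,Z_2$ are at most $\delta\rho$. Condition (4) bounds the same quantities for $Z_1$ by $\delta\lambda$.

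Since $\mathbb EU_2=(1+o(1))\rho$, we can split off a sub-sum $U'$ of $U_2$ with mean within $\delta$ of $\rho/2$. Let $\pi_1$ and $\pi_2$ be the laws of $(0,U')$ and $(c,R-U')$. Let $\pi_1^\circ$ and $\pi_2^\circ$ be the product Poisson laws with means $(0,\rho/2)$ and $(\lambda-\rho,\rho/2)$.

Apply (5) to each coordinate conditionally on $(Z_1,Z_2)$, and average. As $\lambda-\rho\ge\epsilon\lambda$, we get $\|\pi_k-\pi_k^\circ\|_1=\mathcal O(\sqrt\delta)$ for $k=1,2$. Now
$$\pi-\pi^\circ=\pi_1*(\pi_2-\pi_2^\circ)+(\pi_1-\pi_1^\circ)*\pi_2^\circ,$$
which gives the first bound in the definition of closeness.

For the second, apply $\Delta$ to the factors $\pi_1$ and $\pi_2^\circ$. Both results have norm $\mathcal O(\rho^{-1/2})$. For $\pi_1$, this holds because a Bernoulli sum is unimodal, with largest atom $\mathcal O(1/\sqrt{\mathrm{Var}\,U'})$. Omitting the first coordinate proves the statement about $R$ alone. ■

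### B. Blocks and Frames

The items will be partitioned into $\mathcal O(L)$ intervals called *populations*. Population $j$ has $n_j$ items, defective set $D_j$, and nominal count $K_j=n_jK/n$. We will always have $K_j\ge K_*:=\sqrt{K\lambda}$. Lemma 1 gives $\lambda\ge I^2/4$, so $1/K_*$, $K_*/K$ and $\lambda/K_*$ are all negligible.

A *frame* is a batch of tests in which each participating population has a *load* of at most $\lambda$. Its *density* $q_j$ is its load divided by $K_j$, and is negligible. A frame has three ingredients.

*Buckets.* Let $B_j$ be the least power of two above $K_jL^2/\delta_1$. Arrange population $j$ in an array with $B_j$ columns and at most $n/K$ rows. An item's bucket is the bitwise sum of its column index and a uniformly random binary linear image of its row index. Two items share a bucket with probability at most $1/B_j$. The bucket and the row determine the item.

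*Signatures.* Let $Q=L^{\mathcal O(1)}$ be a sufficiently large power of two. Encode row indices by a Reed–Solomon code over $\mathbb F_Q$ with dimension and length
$$k_0=\Big\lceil\frac{\log(n/K)}{\log Q}\Big\rceil,\qquad h=\Big\lceil\frac{k_0}{1-8\epsilon}\Big\rceil.$$
This code corrects $4\epsilon h$ errors in time $L^{\mathcal O(1)}$. The frame has one *block* for each of the $h$ positions. In a block, a cell consists of the items with a given population, bucket and code symbol.

*Tests.* Each block has $\tau\le KL^{\mathcal O(1)}$ tests. Let $P=KL^{\mathcal O(1)}$ be a sufficiently large prime, chosen after all other parameters. Densities are rounded to multiples of $1/P$. This changes mean counts by $\mathcal O(K/P)$, which we suppress because every load will be at least $L^{-\mathcal O(1)}$. Independently for each block, choose

- a uniform subset $S_j\subset\mathbb Z_P$ of size $q_jP$ for each population;
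- a uniform position $z_v\in\mathbb Z_P$ for each cell;
- a uniform shift $b_k\in\mathbb Z_P$ for each test.

A cell $v$ of population $j$ enters test $k$ if $x_{kv}:=\mathbf 1\{z_v+b_k\in S_j\}$ equals one. Within one test, the coins are independent. The next lemma controls the dependence between tests.

**Lemma 4.** *Let $F$ be any real function of the coins of one test, and let $\bar F$ be its average over all $P$ shifts. Then $\mathbb E\bar F=\mathbb EF$ and $\mathrm{Var}\,\bar F=\mathcal O(\mathrm{Var}\,F/P)$.*

*Proof:* The first claim is immediate. For the second, put
$$f_j=\frac{\mathbf 1_{S_j}-q_j}{\sqrt{q_j(1-q_j)}},\qquad\alpha_j(b)=\frac1P\sum_zf_j(z)f_j(z+b).$$
Then $|\alpha_j|\le1$ and $\sum_b\alpha_j(b)=0$. Expand $F$ in the orthonormal basis of products of standardized coins. Independence of the positions gives
$$\mathrm{Var}\,\bar F=\sum_{T\ne\emptyset}\hat F(T)^2\;\mathbb E\prod_{v\in T}\alpha_{j(v)}(b),$$
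where $b$ is uniform and $j(v)$ is the population of $v$. Terms with $|T|=1$ vanish. By Cauchy–Schwarz, it remains to show that $\mathbb E\alpha_j(b)^2=\mathcal O(1/P)$.

The value $b=0$ contributes $1/P$. Let $b\ne0$, $f=f_j$ and $m_4=\sum_zf(z)^4\le P^2$. Since $\sum f=0$ and $\sum f^2=P$, sums over distinct arguments satisfy
$$\sum f(x)^2f(y)^2=P^2-m_4,\qquad\sum f(x)^2f(y)f(z)=2m_4-P^2,$$
$$\sum f(w)f(x)f(y)f(z)=3P^2-6m_4.$$
By exchangeability, single terms of these three kinds have means $\mathcal O(1)$, $\mathcal O(1/P)$ and $\mathcal O(1/P^2)$. The expansion of $P^2\alpha_j(b)^2$ has $P$, $2P$ and $P(P-3)$ such terms, so its mean is $\mathcal O(P)$. ■

To decode a block, the decoder *cancels* some populations using estimates $\hat D_j$. For those, $e_v$ is the number of items of $\hat D_j$ in $v$. Elsewhere $e_v=0$. For a cell $v$ of the target population, with density $q$ and $e_v\le1$, define
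$$c_{kv}=\sum_{v'\ne v}e_{v'}x_{kv'},\qquad\Lambda_v=\sum_{k=1}^\tau\Big[x_{kv}\log\big(1+\psi(Y_k,c_{kv})\big)-q\,\psi(Y_k,c_{kv})\Big].$$
The cell is *accepted* if $\Lambda_v\ge\log(Q/\epsilon^2)$. Cells with $e_v\ge2$ are rejected.

All the sums $\sum_ve_vx_{kv}$ are obtained from one cyclic correlation per population. Given $e_v\in\{0,1\}$, the $k$th term of $\Lambda_v$ depends on $v$ only through $x_{kv}$. Two more correlations therefore give all the scores. With the fast Fourier transform, a block is decoded in time $KL^{\mathcal O(1)}$.

We also use a *reference version* of a block. Only the target population participates, with load $\rho$, and nothing is cancelled. A fixed outside pool with an unknown count $c_0$ is added to every test, and a constant guess $c$ replaces $c_{kv}$. Let $G(c_0,c)$ be the gain when the offset is $c$ and the remainder is $\mathrm{Poi}(\rho)+c_0-c$.

**Lemma 5.** *Fix the cells, their counts and the estimates before the block is drawn. Suppose that $\tau qi\le2L^{6a}$.*

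*(a) If $d_v=0$, then $v$ is accepted with probability at most $\epsilon/(2Q)$. This holds in both versions, whatever the estimates or the guess.*

*(b) Let $d_v=1$, $e_v\le1$ and $\tau qi\ge(1+4\epsilon)\log Q$. If the other cells satisfy (3) and (4), then $v$ is rejected with probability at most $\epsilon/2$.*

*(c) In the reference version, let $d_v=1$, $\tau qi\ge L^{6a}$ and $G(c_0,c)\ge i/3$. If the other cells satisfy (3), then $v$ is rejected with probability at most $\epsilon/2$.*

*Proof:* Given the sets $S_j$ and the positions, the terms $\xi$ of $\Lambda_v$ are i.i.d.

In (a), the coin $x$ of $v$ is independent of $\psi$ in a single test, and
$$e^\xi=(1+x\psi)e^{-q\psi}\le1+\frac{(x-q)\psi}{1+q\psi}.$$
Let $F$ be the conditional mean of the last fraction given the coins. It has mean zero and variance $\mathcal O(q\Gamma^2/\rho)$. Given the sets and positions, $e^{\Lambda_v}$ has mean at most $e^{\tau\bar F}$. By Markov's inequality and Lemma 4, the acceptance probability is at most
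$$\frac{e\,\epsilon^2}{Q}+\Pr[\tau\bar F>1]\le\frac{\epsilon}{4Q}+\mathcal O\Big(\frac{\tau^2q\Gamma^2}{\rho P}\Big).$$
Since $\tau q/\rho\le2L^{7a}$, the choice of $P$ proves (a).

Now let $d_v=1$, and let $\pi$ be the law of the offset and remainder without $v$. Lemma 3 gives $\|\Delta\pi\|_1=\mathcal O(\rho^{-1/2})$. As $q$ is negligible,
$$\mathbb E\xi=qG(\pi)-q^2(\mathbb E_1-\mathbb E_0)\psi=q\,(G(\pi)+o(i)),\qquad\mathbb E\xi^2\le2q\,(G_2(\pi)+o(i)).$$
Lemma 4 and $\tau\le P$ give $\mathrm{Var}\,\Lambda_v=\mathcal O(\tau\,\mathbb E\xi^2)$.

In (b), Lemmas 2 and 3 show that $\Lambda_v$ has mean at least $(1-2\epsilon)\tau qi$ and variance $\mathcal O(\tau qi\log L)$. The acceptance level is at most $(1-3\epsilon)\tau qi$. Chebyshev's inequality bounds the rejection probability by $\mathcal O(\log L/\log Q)$. This is at most $\epsilon/2$ when $\log Q/\log L$ is a large enough constant.

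In (c), the mean is at least $\tau qi/4$ and the variance is $\mathcal O(\tau q\Gamma^2/\rho)$. The rejection probability is then $\mathcal O(L^{-a})$. ■

To decode a frame, form a word of length $h$ for each bucket. Each position holds the symbol of the bucket's unique accepted cell, or an erasure if there is no unique one. If a signature agrees with this word in at least $(1-4\epsilon)h$ positions, output the corresponding item, provided it exists.

Consider a bucket with at most one defective and at most one estimated item. Call a block *bad* for it if its accepted cells differ from its occupied cells. When Lemma 5 applies, this has probability at most $\epsilon$. We will use two facts.

**(F1)** Among $h'\ge\sqrt L$ independent blocks to which Lemma 5 applies, more than $2\epsilon h'$ are bad with negligible probability, by the Chernoff bound. For a bucket with no defective, this needs only Lemma 5(a).

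**(F2)** If at most $2\epsilon h$ blocks are bad and at most $2\epsilon h$ others are erased, the bucket outputs exactly its set of defectives.

It remains to verify (3) and (4). For a set $E$ of items, let $X(E)$ count the ordered pairs of distinct members that share a bucket. Call population $j$ *typical* in a frame if
$$\big||D_j|-K_j\big|\le L\sqrt{K_j},\qquad X(D_j)\le\delta_1K_j.$$
By Chebyshev's inequality, the first condition holds for all populations with probability $1-\mathcal O(1/L)$. **From now on we fix such a $D$.** In each frame, the second condition fails with probability $\mathcal O(L^{-2})$ by Markov's inequality.

Call an estimate *accurate* if $|\hat D_j|=\lfloor K_j\rfloor$ and $|\hat D_j\triangle D_j|\le5\delta_1K_j$.

**Lemma 6.** *Suppose that all populations in a frame are typical, and that:*

- *the cancelled populations have total load $\lambda-\rho$, and the others have total load $\rho$;*
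- *each estimate is exact, or is accurate with $X(\hat D_j)\le\delta_1K_j$;*
- *the populations that are not cancelled exactly have total load at most $\rho L^{a+6}$.*

*Then (3) and (4) hold in every block, even after one cell with $d_v,e_v\le1$ is removed. Likewise, (3) holds in the reference version if the target is typical.*

*Proof:* Consider a population of load $\mu=q_jK_j$, with $\hat D_j=\emptyset$ if it is not cancelled. Its contributions to $\mathbb Ec$ and $\mathbb ER$ differ from their nominal values by $\mathcal O(q_jL\sqrt{K_j})=\mathcal O(L\sqrt{q_j\mu})$. This is a negligible multiple of $\sqrt\mu$.

Each of its cells in $\mathcal I$ either has $\max(d_v,e_v)\ge2$ or contains a false estimate. Summing over these cells,
$$\sum(d_v^2+e_v^2)\le4X(D_j)+4X(\hat D_j)+|\hat D_j\setminus D_j|=\mathcal O(\delta_1K_j).$$
So the population adds $\mathcal O(\delta_1\mu)$ to the sums in (3) and (4). An exactly cancelled population contributes nothing to (3). Sum over the $\mathcal O(L)$ populations and use $\delta_1L^{a+6}=\delta/L$. Removing one cell changes the means negligibly. ■

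### C. The Layered Algorithm

Let $\rho_j=(1-\epsilon)^j\lambda$, and let $J=\mathcal O(L)$ be the first index with $\rho_J\le L^{-2a}$. We use populations $0,\dots,J+1$. In the *main frame* their loads are $\lambda_j=\epsilon\rho_j$ for $j\le J$, and $\lambda_{J+1}=\rho_{J+1}$. Thus populations $j,\dots,J+1$ have total load $\rho_j$.

Call $j\in\{1,\dots,J\}$ *active* if $\rho_j$ is informative, and call every other population *inactive*. Lemma 1 gives
$$I\le\frac1{1-\epsilon}\sum_{j=1}^J\lambda_j\,i(\rho_j)+2\sqrt{\rho_J}.$$
The inactive terms sum to $\mathcal O(L^{1-a})=o(I)$. Hence
$$I':=\sum_{j\text{ active}}\lambda_j\,i(\rho_j)\ge(1-2\epsilon)I.$$

Up to rounding, give each inactive population $K_j=K_*$. Divide the remaining items among the active populations in proportion to $\lambda_ji(\rho_j)$. Each active population then has $K_j\ge K/L^{\mathcal O(1)}$ and $q_ji(\rho_j)=(1+o(1))I'/K$.

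In the main frame take $\tau=\lceil(1+5\epsilon)K\log Q/I'\rceil$. The requirement on $\tau$ in Lemma 5(b) then holds for every active $j$ at scale $\rho_j$. The number of tests in this frame is
$$h\tau\le(1+\mathcal O(\epsilon))\,\frac{K\log(n/K)}{I},\tag{6}$$
where the constant in $\mathcal O(\epsilon)$ is absolute.

The inactive populations are learned from separate tests. No defective is known at this point, so the offset must be guessed.

**Lemma 7.** *All inactive populations can be recovered exactly with $o(K)$ non-adaptive tests and time $KL^{\mathcal O(1)}$.*

*Proof:* Fix an inactive target, an informative $\rho$, and two other populations. Write $i=i(\rho)$.

*References.* Draw $\lceil L^{a+1}\rceil$ independent Bernoulli pools of load $\lambda-\rho$ from the first other population. By (5), each count $c_0$ is within negligible total variation of $\mathrm{Poi}(\lambda-\rho)$.

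Under that Poisson law, $\mathbb EG(c_0,c_0)\ge3i/4$ by Lemma 2. Also $G(c_0,c_0)\le1/\rho$, by Lemma 1 and the inequality $M\log(1+\psi)-\psi\le\phi(M)$. Thus $G(c_0,c_0)\ge i/2$ with probability at least $\rho i/4$. Together with Chebyshev's inequality, this shows that each reference satisfies
$$G(c_0,c_0)\ge i/2,\qquad|c_0-(\lambda-\rho)|\le L^a\sqrt\lambda$$
with probability at least $L^{-a}/5$. Except with negligible probability, some reference does. Call it *good*.

*Guesses.* Cut the non-negative integers in this range into intervals of $\lfloor\sqrt{\delta\rho}\rfloor+1$ integers, the last possibly shorter. In each interval choose, off-line, a guess $c$ maximizing $G(c,c)$. There are $L^{\mathcal O(1)}\sqrt{\lambda/\rho}$ guesses.

Splitting $\mathrm{Poi}(\rho)$ into two halves gives $\|\Delta^2\mathrm{Poi}(\rho)\|_1\le2/\rho$. So $\mathrm{Poi}(\rho)$ is close to each of its translates by at most $\sqrt{\delta\rho}$. By Lemma 2, a good reference has a guess with $G(c_0,c)\ge i/2-o(i)$.

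*Choosing a guess.* Draw $\lceil L\rceil$ *pilot* pools of load one from the second other population. Except with negligible probability, one of them contains exactly one defective. For each reference and pilot, run $\lceil\rho L^{7a}\rceil$ tests on their union with a fresh Bernoulli pool of load $\rho$ from the target. Run as many tests without the pilot.

For each guess $c$, subtract the average of $\psi(Y,c)$ over the second batch from the average of $\log(1+\psi(Y,c))$ over the first. The reference–pilot pair *nominates* the guess with the largest value. This takes time $L^{\mathcal O(1)}\sqrt{\lambda\rho}\le KL^{\mathcal O(1)}$.

If the pilot has one defective, this statistic has mean $G(c_0,c)+o(i)$, by Lemmas 2 and 3 with single items as cells. By Hoeffding's inequality, it deviates by more than $i/20$ with probability $e^{-\Omega(L^a)}$. Take a union bound over the guesses. Except with negligible probability, some pair nominates a guess with $G(c_0,c)\ge i/3$.

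*Recovery.* For each reference, run $\lceil L^2\rceil$ independent frames in the reference version, with $\tau=\lceil L^{6a}/(qi)\rceil$. Decode these frames with each guess nominated for that reference, and keep the items output by a majority of them. Return the union over all nominations.

Condition on the references and nominations. In one frame, a given non-defective item lies in a bucket without defectives with probability $1-o(1)$. By (F1) and (F2), it is output with probability $o(1)$ under any guess. Under a guess with $G(c_0,c)\ge i/3$, Lemmas 5(c) and 6 show in the same way that a given defective is output with probability $1-o(1)$.

Each of these majority votes errs with probability $e^{-\Omega(L^2)}$. A union bound over items and nominations proves exact recovery. Over all inactive populations, the number of tests is $K_*L^{\mathcal O(1)}=o(K)$. ■

Call the channel *sharp* if some $\rho\le\lambda$ satisfies
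$$\rho\,i(\rho)\ge L^{-a},\qquad\lambda\,i(\rho)\ge L^6.\tag{7}$$
Lemma 1 gives $\rho\le\lambda/L^6$, so this $\rho$ is informative. For a sharp channel, errors can be removed cheaply.

**Lemma 8.** *Suppose that the channel is sharp, $D_0$ is known, and $j$ is active. With $\mathcal O(K_j/L^2)$ non-adaptive tests and time $KL^{\mathcal O(1)}$, any accurate estimate $\hat D_j$ that is independent of these tests can be corrected to $D_j$, except with negligible probability.*

*Proof:* Take $\rho$ from (7), and put $\mu=L^5/i(\rho)$. Then $\mu\le\min\{\lambda/L,\rho L^{a+5}\}$. Run $\lceil L^2\rceil$ independent frames in which populations $j$, $0$ and $J+1$ have loads $\mu$, $\lambda-\rho-\mu$ and $\rho$. Use $\tau=\lceil2K_j\log Q/L^5\rceil$, for a total of $\mathcal O(K_j/L^2)$ tests.

Cancel $D_0$ and $\hat D_j$, and decode population $j$ at scale $\rho$. The buckets of each frame are independent of $\hat D_j$. So with probability $1-o(1)$, Lemma 6 applies and a given item shares its bucket with no other member of $D_j\cup\hat D_j$. By Lemma 5, (F1) and (F2), each frame classifies the item correctly with probability $1-o(1)$. A majority vote is correct for all items except with probability $ne^{-\Omega(L^2)}$. ■

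### D. Analysis

We can now prove the main theorem.

**Theorem 1.** *Fix $\beta<1$, $A>0$ and $\epsilon>0$. Let $K=\mathcal O(n^\beta)$ and $K=(\log n)^{\omega(1)}$. Let $W$ be any count channel, and let $s$ satisfy*
$$s\le n/(\log n)^{\omega(1)},\qquad I_s\ge(\log n)^{-A}.$$
*For large $n$ there is a randomized non-adaptive design with*
$$t\le(1+\epsilon)\frac{K\log(n/K)}{I_s}$$
*tests, and a decoder running in time $K(\log n)^{\mathcal O(1)}$, such that $|\hat D\triangle D|\le K/\log n$ with probability $1-o(1)$. Recovery is exact if (7) holds for some constant $a$, or if $I_s=\omega(\log\log n)$.*

*Proof:* We may decrease $\epsilon$ and increase $a$. The design consists of the main frame, the tests of Lemma 7 and, if the channel is sharp, the tests of Lemma 8 for each active population. The extra tests number $o(K)$. Since $I\le\log(K+1)$, this is of smaller order than the right side of (6). Rescaling $\epsilon$ gives the stated bound on $t$.

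With probability $1-o(1)$, all populations are typical in the main frame. Fix such a choice of its buckets. By Lemma 7, we may analyze a decoder that is given the true inactive sets.

To estimate an active $D_j$, cancel populations $0,\dots,j-1$ and decode the main frame at scale $\rho_j$. Then trim or pad the output to $\lfloor K_j\rfloor$ items in distinct buckets, so that $X(\hat D_j)=0$.

Buckets with several defectives cause at most $\frac32\delta_1K_j$ errors. Suppose that every other bucket fails with negligible probability. By Markov's inequality, at most $\delta_1K_j/4$ of them fail, except with negligible probability. There are then at most $2\delta_1K_j$ errors before resizing and at most $5\delta_1K_j$ after it. So the estimate is accurate.

It remains to justify the bound on bucket failures. Lemma 5 requires the cancelled estimates to be independent of the block. We arrange this in two ways.

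*Case 1: the channel is sharp.* Process the active populations in increasing order, correcting each estimate by Lemma 8 before using it.

Compare this with a run in which the true earlier sets are cancelled at every step. In that run, Lemmas 5 and 6 and facts (F1) and (F2) apply. Each estimate is therefore accurate, and is then corrected to $D_j$, except with negligible probability. If all $\mathcal O(L)$ steps succeed, the two runs coincide by induction. Hence $\hat D=D$.

*Case 2: the channel is not sharp.* Every active $j$ now satisfies
$$\lambda<L^6/i(\rho_j)\le\rho_jL^{a+6}.\tag{8}$$
Thus accurate estimates suffice in Lemma 6. Also, there are only $w=\mathcal O(\log L)$ active populations, say $j_1<\dots<j_w$.

Divide the $h$ blocks into $m=\lceil w/\epsilon\rceil$ groups of nearly equal size. Each group has $\Omega(L/\log^2L)$ blocks, and any $w$ groups contain at most $2\epsilon h$ blocks.

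For $r\le w$ and $U\subset[m]$ with $|U|\le w-r$, define an estimate $\hat D_{j_r}^U$ recursively:

- Erase the groups in $U$.
- Decode the blocks of each group $g\notin U$ by cancelling the earlier inactive sets and the estimates $\hat D_{j_{r'}}^{U\cup\{g\}}$ for $r'<r$.
- Decode the signatures and resize as above.

By induction, $\hat D_{j_r}^U$ depends only on groups outside $U$. The estimates used for group $g$ are therefore independent of that group. Condition on them. If they are accurate, then (8) and Lemma 6 allow us to apply Lemma 5, and (F1) holds for group $g$.

Take a union bound over $g$ and apply (F2) and the counting argument above. The probability that $\hat D_{j_r}^U$ is inaccurate while all its input estimates are accurate is negligible. There are at most $w2^m=L^{\mathcal O(1)}$ estimates, so all of them are accurate with probability $1-o(1)$. Output the inactive sets together with the sets $\hat D_{j_r}^\emptyset$. The number of errors is at most $5\delta_1K\le K/L$.

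In both cases the decoder processes $L^{\mathcal O(1)}$ blocks, counted with repetition, so it runs in time $KL^{\mathcal O(1)}$. Finally, in Case 2 Lemma 1 gives $I'\le\epsilon w=\mathcal O(\log L)$. Hence $I_s=\omega(\log L)$ forces Case 1. ■

The matching lower bound is standard (cf. [5], [6]).

**Lemma 9.** *Every non-adaptive scheme with almost exact recovery uses $t\ge(1-o(1))K\log(n/K)/C$ tests.*

*Proof:* Fix the design. The outcomes are independent given $D$, so $I(D;Y_1,\dots,Y_t)\le tC$. At most $(en/(\eta K))^{\eta K}$ sets lie within distance $\eta K$ of a given output. For $\eta=o(1)$, Fano's inequality, averaged over the design, gives $tC\ge(1-o(1))K\log(n/K)$. ■

**Corollary 1.** *In the regime of Section II, the optimal number of non-adaptive tests is $(1+o(1))K\log(n/K)/C$ for each task below. For every fixed $\epsilon>0$, it is attained within a factor $1+\epsilon$ with decoding time $K(\log n)^{\mathcal O(1)}$.*

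*(a) Almost exact recovery, when $W(\cdot|N)$ is the same for all $N\ge u$, the ratio $u/K$ is negligible, and $C\ge L^{-\mathcal O(1)}$.*

*(b) Almost exact recovery for the stochastic threshold channel (1), when $u/K$ is negligible. If also $\ell\ge L^{15}$, the same holds for exact recovery.*

*(c) Exact recovery for $Y=\lfloor N/K^\gamma\rfloor$ with fixed $0\le\gamma<1/2$. Here $C=(1/2-\gamma+o(1))\log K$.*

*Proof:* By Lemma 9, it suffices to apply Theorem 1 with $I_s=(1-o(1))C$.

(a) If $\lambda\ge2u+L^2$, then $\Pr[N<u]\le e^{-\lambda/8}$, and $I_s$ is negligible. So the maximizing $s$ has $s/n\le(2u+L^2)/K$, which is negligible.

(b) At load $u$, the events $N\ge u$ and $N<u$ both have probability bounded away from zero. The probabilities of a positive outcome on these events differ by at least $1/2$. So $C=\Omega(1)$ and (a) applies.

Let $\ell\ge L^{15}$. The optimal load $\lambda$ is within $\mathcal O(\sqrt\lambda)$ of some $\theta\in\{\ell,u-1\}$. Otherwise, by Chebyshev's inequality, $W(1|N)$ would be constant with probability $1-o(1)$, contradicting $C=\Omega(1)$.

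Take $\rho=\lambda/L^{14}$, which tends to infinity. The offset satisfies $|\theta-c-\rho|\le\sqrt\rho$ with probability $\Omega(\sqrt{\rho/\lambda})$. For such $c$,
$$V_{c+1}(1)-V_c(1)\ge\tfrac12\Pr[R=\theta-c]=\Omega(\rho^{-1/2}).$$
Pinsker's inequality gives $\rho i(\rho)=\Omega(L^{-7})$ and $\lambda i(\rho)=\Omega(L^7)$. Thus (7) holds with $a=8$.

(c) Every pool has $\mathrm{Var}\,Y=\mathcal O(K^{1-2\gamma})$, so $C\le(1/2-\gamma)\log K+\mathcal O(1)$. Choose $s$ with $\lambda\sim K\exp(-\sqrt{\log K\log L})$. Then $\lambda/K$ is negligible and $\lambda=K^{1-o(1)}$. Each outcome has probability $\mathcal O(K^\gamma/\sqrt\lambda)$. Hence $I_s=H(Y)\ge(1/2-\gamma-o(1))\log K=\omega(\log L)$. ■

**Remark 1.** Theorem 1 cannot give exact recovery for every channel. For classical tests with $K=\Theta(n^\beta)$ and $\beta>1/2$, exact recovery requires a strictly larger constant [8].

## IV. Conclusion

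For $(\log n)^{\omega(1)}\le K=\mathcal O(n^\beta)$, we showed that almost exact recovery at the mutual-information rate of a count channel is possible in time $K\,\mathrm{polylog}(n)$. The rate must be at least $1/\mathrm{polylog}(n)$ and must come from pools of size at most $n/(\log n)^{\omega(1)}$. No other structure of the channel is needed. In particular, the stochastic threshold problem with $u\le K/(\log n)^{\omega(1)}$ has a near-linear time scheme with the optimal leading constant, and the scheme is exact when $\ell\ge\log^{15}n$.

The proof does not cover channels whose best pools are larger, such as thresholds proportional to $K$. The exponent of the logarithm in the decoding time is also large and grows as $\epsilon$ decreases. Removing these two limitations remains open.
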